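# A Short Proof of the Guarantees for Final-Layer Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Final-layer inversion attributes a sample to a generative model by solving an $\ell_1$-regularized problem whose design matrix is the last convolution of the model. Laszkiewicz et al. (2024) state that, for a random kernel, this problem is a lasso, has a unique solution almost surely, and obeys a recovery bound. We give a short proof whose only external inputs are Tonelli's theorem and the Azuma–Hoeffding inequality. It rests on one observation: a convolution reads its input at a base address plus an offset. The proof also repairs the original argument for uniqueness, which relies on a general position property that convolutions can lack. For recovery, it makes explicit a requirement on the columns that cannot be dropped.

## 1. Introduction

The owner of a generative model may want to know whether a given image came from that model. The method FLIPAD of Laszkiewicz et al. (2024) reconstructs the activation that would have entered the last layer and tests whether it looks typical. Their main theorem (Theorem 4.5 there) gives three guarantees when this layer is a random 2D-convolution: the reconstruction problem is a lasso, its solution is almost surely unique, and the solution is close to the true activation.

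The difficulty is weight sharing. A convolution matrix consists of zeros and many copies of a few weights, so results for matrices with independent entries do not apply. The existing proof meets this in two separate ways. For uniqueness, it sets out to show that the columns are in general position. For recovery, it embeds the convolution in a Toeplitz matrix, adapts a theorem on the restricted isometry property (RIP), follows the RIP through row and column deletions, and applies a theorem of Candès (2008).

We replace both chains of argument with one identity between row, column, and weight indices. We make three contributions.

- We prove uniqueness by rescaling the kernel with a single parameter $t$. Uniqueness can fail only at the roots of finitely many nonzero polynomials in $t$.
- We prove the recovery bound, with explicit constants, from one martingale estimate and the triangle inequality. No result from compressed sensing is assumed.
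- We derive the original statements, with their rates, and show by examples where the original argument needs correction.

The complete proof consists of Lemma 4.1 and the four short lemmas in Appendices A and B.

## 2. Problem Setup

Inputs are indexed by $j=(c,q)$, outputs by $r=(c',p)$, and weights by $\ell=(c',c,u)$. Here $c,c'\in\mathbb Z$ are channels and $p,q,u\in\mathbb Z^2$ are positions. The three index sets are arbitrary finite sets, of sizes $D_{\rm in}$, $D_{\rm out}$, and $n$. The *2D-convolution* with kernel $k\in\mathbb R^n$ is the matrix $G=G(k)$ given by

$$(Gz)_{c',p}=\sum_{c,u}k_{c',c,u}\;z_{c,\;sp+du-\pi}. \tag{1}$$

The stride $s$ and the dilation $d$ are pairs of positive integers acting coordinatewise. The padding is $\pi\in\mathbb Z^2$, and $z$ is zero outside its index set. This class of matrices is closed under deleting rows and columns. We also allow $G$ to be the transpose of such a matrix, and $D_{\rm in}$ always denotes the number of columns.

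We write $G_j$ for column $j$ and $G_T$ for the submatrix with columns in $T$. Let $m_j$ be the number of weights that occur in $G_j$, and set

$$m=\min_j m_j,\qquad M=\max_j m_j .$$

Given an output $o$, a reference activation $\bar z$, and $\lambda>0$, *final-layer inversion* computes

$$\hat z\in\operatorname*{arg\,min}_{y}\ \|Gy-o\|_2^2+\lambda\|y-\bar z\|_1. \tag{2}$$

The original recovery proof works with the constrained form

$$\hat z\in\operatorname*{arg\,min}_{y}\ \|y-\bar z\|_1\quad\text{subject to}\quad\|Gy-o\|_2\le\varepsilon, \tag{3}$$

so we treat both. As in Appendix C.4 of Laszkiewicz et al. (2024), sparsity is measured relative to $\bar z$. Thus the *best $S$-term approximation* $z_S$ is an $\ell_1$-closest point to $z$ among the vectors that differ from $\bar z$ in at most $S$ coordinates.

## 3. Related Work

Three lines of work bear on our proof.

**Lasso Uniqueness.** Tibshirani (2013) shows that columns in general position give uniqueness, and that this holds almost surely if the matrix entries have a joint density. Ewald & Schneider (2020) and Schneider & Tardivel (2022) give necessary and sufficient conditions. These works do not decide the question for convolutions, which in general form a null set of matrices. Our Lemma B.1 is a version of their common starting point (see Tibshirani, 2013, Section 2).

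**Random Convolutions.** Haupt et al. (2010) prove the RIP for random Toeplitz matrices by bounding each entry of the Gram matrix. We borrow this plan. They split each inner product into groups of independent terms, whereas we order its terms into a martingale. Krahmer et al. (2014) reach much larger sparsity levels for partial circulant matrices by chaining. Gilbert et al. (2017) study random convolutional layers under a structured sparsity model.

**Recovery Without the RIP.** Passing from entrywise control of a Gram matrix to a lower bound on its quadratic form is standard in lasso theory (Bickel et al., 2009; van de Geer & Bühlmann, 2009, Section 10.1). The resulting inequality (6) is a form of the robust width property of Cahill & Mixon (2014), which extends a criterion of Kashin & Temlyakov (2007). Lemma A.2 follows their reasoning and also covers the penalized problem.

**Other Related Work.** Conjugating a Toeplitz matrix by a diagonal matrix of powers is classical (Schmidt & Spitzer, 1960). So is breaking ties in a linear program with powers of one parameter (Charnes, 1952). Our new step, Lemma B.2, combines these ideas. We know of no earlier use of this combination for the lasso.

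## 4. Methodology

Section 4.1 isolates the property of convolutions that we need. Section 4.2 motivates its use with two examples, and Section 4.3 states the theorem.

### 4.1. Viewing a Convolution as Address Arithmetic

If an image is stored as a flat array, each weight is applied at a fixed offset from a base address that depends only on the output.

**Lemma 4.1.** *Every entry of $G$ is identically zero or a single weight, and no weight occurs twice in a column. Moreover, there are integers $a_r,b_j,w_\ell$, independent of $k$ and with the $b_j$ pairwise distinct, such that*

$$b_j=a_r+w_\ell\qquad\text{whenever }k_\ell\text{ occupies entry }(r,j). \tag{4}$$

*Proof.* In (1), the weight $(c',c,u)$ occupies row $(c',p)$ and column $(c,q)$ exactly when $q=sp+du-\pi$. Any two of the three indices therefore determine the third. This gives the first claim for the matrix and for its transpose.

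Let $\phi(c,q)=c+Nq_1+N^2q_2$ for an integer $N$, and set

$$b_{(c,q)}=\phi(c,q),\qquad a_{(c',p)}=\phi(c',sp-\pi),\qquad w_{(c',c,u)}=\phi(c-c',du).$$

Linearity of $\phi$ gives (4). For large $N$, the $b_j$ are pairwise distinct, and so are the $a_r$. For the transpose, exchange $a$ and $b$ and negate $w$. ∎

We use nothing else about convolutions in the proof.

### 4.2. Rescaling the Kernel Breaks Ties

**Example 4.2 (No General Position).** General position, in the sense of Tibshirani (2013), allows at most $\nu+1$ columns in any affine subspace of dimension $\nu<D_{\rm out}$. The last layer of the LSGAN in Laszkiewicz et al. (2024) has 64 input channels, 3 output channels, and a $3\times3$ kernel. The 64 columns belonging to one pixel are supported on a common set of at most 27 rows. They lie in a subspace of dimension 27, so general position fails with probability one.

The general position theorem in their Appendix D is therefore false in the form needed for Tibshirani's criterion. Its proof treats the coefficients of an affine dependence as fixed, although they depend on $k$.

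**Example 4.3 (Fragile Ties).** For $k_1,k_2\ne0$, the null space of

$$G=\begin{pmatrix}k_1&k_2&0\\0&k_1&k_2\end{pmatrix}$$

is spanned by $h=(k_2^2,\,-k_1k_2,\,k_1^2)$. The $\ell_1$-norm can be constant on a segment in direction $h$ only if a signed sum $\pm h_1\pm h_2\pm h_3$ vanishes. Replacing $k_2$ with $tk_2$ turns $h$ into $(t^2h_1,\,th_2,\,h_3)$. Each coordinate receives its own power of $t$, so a signed sum vanishes for only finitely many $t$. Identity (4) produces the same effect for every convolution.

### 4.3. The Guarantees

**Theorem 4.4.** *Let $G$ be a 2D-convolution, or a transposed one, with a random kernel $k$.*

*(i) A vector $\hat z$ solves (2) if and only if $\hat z-\bar z$ solves the lasso with design $G$, response $o-G\bar z$, and parameter $\lambda$.*

*(ii) Suppose that $k$ has a density on $\mathbb R^n$. With probability one, (2) has exactly one solution for all $o$, $\bar z$, and $\lambda>0$ simultaneously.*

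*(iii) Suppose that $m\ge1$ and that the weights are independent, with $\mathbb Ek_\ell=0$, $\mathbb Ek_\ell^2=\sigma^2>0$, and $k_\ell^2\le\kappa\sigma^2$. Put $\gamma=\sigma\sqrt m$ and fix an integer $S\ge1$. With probability at least*

$$1-2D_{\rm in}^2\exp\Big(-\frac{m^2}{512\,\kappa^2MS^2}\Big),$$

*the following holds for all $z,\bar z,o,\varepsilon,\lambda$ with $\|o-Gz\|_2\le\varepsilon$. Every solution $\hat z$ of (2) or (3) satisfies*

$$\|\hat z-z\|_2\le\frac{\|z-z_S\|_1}{\sqrt S}+C_1,\qquad C_1=\begin{cases}\dfrac{(\varepsilon+2\lambda\sqrt S/\gamma)^2}{2\lambda\sqrt S}&\text{for (2)},\\[2ex] 4\varepsilon/\gamma&\text{for (3)}.\end{cases} \tag{5}$$

*If $\|\hat z-z\|_0\le S$, the first term of the bound can be omitted.*

Part (ii) needs no independence and no condition on the dimensions. Since it holds for all data at once, $o$ and $\bar z$ may depend on the kernel, as they do in FLIPAD. In part (iii), the two values of $C_1$ agree when $\lambda=\gamma\varepsilon/(2\sqrt S)$.

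*Proof.* (i) As in the original, substitute $x=y-\bar z$. The objective becomes $\|Gx-(o-G\bar z)\|_2^2+\lambda\|x\|_1$.

(ii) A solution exists because the objective is continuous and coercive. By (i) and Lemma B.1, any kernel for which uniqueness fails lies in one of finitely many sets that do not depend on the data. By Lemma B.2, these sets have measure zero.

(iii) Lemma A.1 gives inequality (6) for all $h$ with the stated probability. Lemma A.2 turns it into (5). ∎

## 5. Comparison with the Original Statement

Parts (i) and (ii) contain the corresponding original claims. The recovery claim appears in two versions in Laszkiewicz et al. (2024), and we discuss each.

**The Informal Version.** Their Theorem 4.5 asks for some $S$ and some constants, under the proviso $\|\hat z-z\|_0\le S$. Under this proviso our bound has no approximation term, so it does not matter how $z_S$ is centered. This version holds even for layers that are too small for the probability estimate in (iii) to be useful.

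**Corollary 5.1.** *Let $k$ have a density and let $m\ge1$. Take $S=1$ and $\gamma=\min_j\|G_j\|_2$ in (5). Almost surely, $\|\hat z-z\|_2\le C_1$ whenever $\|o-Gz\|_2\le\varepsilon$ and $\|\hat z-z\|_0\le S$.*

*Proof.* Almost surely $\gamma>0$. Every 1-sparse $h$ satisfies $\|h\|_2\le\|Gh\|_2/\gamma$, so Lemma A.2 applies. ∎

The condition $m\ge1$ says that the layer reads every input. It is necessary, because an unread coordinate of $z$ can be changed arbitrarily without changing $o$.

**The Formal Version.** Their Appendix C.3 takes $\sigma^2=1/n$ and obtains $G$ by deleting $n_d$ rows from a Toeplitz matrix. It also assumes $k_\ell^2\le C_2/(n_dS)$, where the proof takes $C_2<\sqrt2-1$. The underlying RIP theorem allows $S$ of order $\sqrt{n/\log D_{\rm in}}$, with failure probability $\exp(-c_1n/S^2)$. We obtain the same rates.

**Corollary 5.2.** *In Theorem 4.4(iii), let $\sigma^2=1/n$, $m\ge n/2$, and*

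$$S\le\frac1{64\kappa}\sqrt{\frac{n}{\log(2D_{\rm in}^2)}}.$$

*Then (5) holds with $\gamma=1/\sqrt2$, with probability at least $1-\exp(-n/(64\kappa S)^2)$. In particular, $C_1=4\sqrt2\,\varepsilon$ for (3).*

*Proof.* We have $\sigma\sqrt m\ge1/\sqrt2$, and $C_1$ is nonincreasing in $\gamma$. Put $A=n/(64\kappa S)^2$. Since $M\le n$, the failure probability is at most $2D_{\rm in}^2e^{-2A}\le e^{-A}$. ∎

The condition $m\ge n/2$ is implicit in the original. If the Toeplitz matrix is the full one, with all $n$ weights in each column, then the assumption gives $1/n=\mathbb Ek_\ell^2\le C_2/(n_dS)$. Hence $m\ge n-n_d\ge n/2$.

More generally, the original proof needs $G$ to have the RIP with constant at most $\sqrt2-1$, which forces $\|G_j\|_2^2\ge2-\sqrt2$ for every $j$. If this holds with probability at least $0.9$, then

$$m_j/n=\mathbb E\|G_j\|_2^2\ge0.9\,(2-\sqrt2)>1/2.$$

So Corollary 5.2 covers every convolution for which that proof can work. If arbitrary truncated Toeplitz matrices are admitted, the formal version is false, as the next example shows.

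**Example 5.3 (Thin Columns).** Apply a $K\times K$ kernel to a $K\times K$ image without padding. Then $G=(k_1\ \cdots\ k_n)$ is a Toeplitz matrix with one row, and $m=1$ however large $n=K^2$ is. Choose $j$ with $|k_j|<\max_\ell|k_\ell|$, and let $\bar z=0$, $z=\theta e_j$, and $o=Gz$.

Every solution of (2) or (3) has $\hat z_j=0$. Otherwise, moving the contribution of this coordinate to the largest weight would preserve $G\hat z$ and lower the $\ell_1$-norm. Thus the error is at least $|\theta|$ while $z_S=z$, and no bound with constants independent of $z$ can hold.

## 6. Conclusion

Both probabilistic guarantees for final-layer inversion follow from the identity $b_j=a_r+w_\ell$. Used as exponents, the offsets give a rescaling that breaks all ties in the lasso. Used as an ordering, they turn inner products of columns into martingales. Channels, stride, dilation, zero padding, and transposition need no separate arguments.

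Uniqueness holds for layers of every size. The probability estimate in (iii), like the original one, is informative only for large kernels, namely when $m^2/M$ is large compared with $S^2\log D_{\rm in}$.

## Appendix A. Recovery Guarantees

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. Let $X$ be a sum of at most $M$ terms, each bounded by $L$ in absolute value and each with conditional mean zero given the preceding terms. Then $\mathbb P(|X|>\tau)\le2\exp(-\tau^2/(2ML^2))$ for all $\tau>0$.

**Lemma A.1.** *Under the assumptions of Theorem 4.4(iii), and with the probability stated there, every vector $h$ satisfies*

$$\|h\|_2\le\frac{\|Gh\|_2}{\gamma}+\frac{\|h\|_1}{4\sqrt S}. \tag{6}$$

*Proof.* Let $X_{ij}=\langle G_i,G_j\rangle-\sigma^2m_j\mathbf 1\{i=j\}$. We check that the Azuma–Hoeffding inequality applies to each $X_{ij}$ with $L=\kappa\sigma^2$.

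The diagonal entry $X_{jj}$ is a sum of $m_j$ independent centered terms $k_\ell^2-\sigma^2$, each bounded by $L$.

For $i\ne j$, we may assume $b_i<b_j$. Then $X_{ij}$ is a sum of at most $M$ products $k_{\ell'}k_\ell$, each bounded by $L$, where $k_{\ell'}$ and $k_\ell$ occupy columns $i$ and $j$ of one row. By Lemma 4.1, different terms have different $\ell$, and $w_\ell-w_{\ell'}=b_j-b_i>0$. List the terms in nondecreasing order of $w_\ell$. In each term, the weight $k_\ell$ is then distinct from its partner and occurs in no earlier term. It is centered and independent of all other weights, so the term has conditional mean zero.

Take $\tau=\gamma^2/(16S)$ and a union bound over the $D_{\rm in}^2$ pairs. With the stated probability, $|X_{ij}|\le\tau$ for all $i,j$. On this event,

$$\|Gh\|_2^2=\sum_j\sigma^2m_jh_j^2+\sum_{i,j}X_{ij}h_ih_j\ \ge\ \gamma^2\Big(\|h\|_2^2-\frac{\|h\|_1^2}{16S}\Big).$$

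Rearranging and using the subadditivity of the square root gives (6). ∎

**Lemma A.2.** *Let $G$ be any matrix, let $\|o-Gz\|_2\le\varepsilon$, and let $\hat z$ solve (2) or (3). If $h=\hat z-z$ satisfies (6) for some $\gamma>0$, then (5) holds with this $\gamma$. The first term of (5) can be omitted if $\|h\|_0\le S$.*

*Proof.* Write

$$x=z-\bar z,\qquad \rho=\|z-z_S\|_1,\qquad v=\|Gh\|_2,\qquad\Delta=\|x+h\|_1-\|x\|_1.$$

By the definition of $z_S$, we have $\rho=\|x_{T^c}\|_1$ for a set $T$ of at most $S$ coordinates. The triangle inequality on $T$ and on $T^c$ gives $\Delta\ge-\|h_T\|_1+\|h_{T^c}\|_1-2\rho$. Since $\|h_T\|_1\le\sqrt S\|h\|_2$, it follows that

$$\|h\|_1\le2\sqrt S\,\|h\|_2+2\rho+\Delta. \tag{7}$$

If $\|h\|_0\le S$, then (7) also holds with $0$ in place of $\rho$, because $\|h\|_1-\Delta\le2\|h\|_1\le2\sqrt S\|h\|_2$. Inserting (7) into (6) yields

$$\|h\|_2\le\frac{\rho}{\sqrt S}+\frac{2v}{\gamma}+\frac{\Delta}{2\sqrt S}.$$

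It remains to bound the last two terms by $C_1$. For (3), both $z$ and $\hat z$ are feasible, so $\Delta\le0$ and $v\le2\varepsilon$.

For (2), put $\xi=o-Gz$. Comparing the objective at $\hat z$ and at $z$ gives

$$\lambda\Delta\le\|\xi\|_2^2-\|Gh-\xi\|_2^2\le2\varepsilon v-v^2.$$

With $\beta=\varepsilon+2\lambda\sqrt S/\gamma$, we conclude that

$$\frac{2v}{\gamma}+\frac{\Delta}{2\sqrt S}\le\frac{2\beta v-v^2}{2\lambda\sqrt S}\le\frac{\beta^2}{2\lambda\sqrt S}=C_1.\qquad∎$$

## Appendix B. Uniqueness of the Solution

For a set $T$ of columns and signs $\eta\in\{-1,1\}^T$, define

$$B_{T,\eta}=\big\{k\in\mathbb R^n:\ \{0\}\ne\ker G_T(k)\subseteq\eta^\perp\big\}.$$

Equivalently, $G_T(k)$ has rank less than $|T|$, and appending the row $\eta^\top$ does not raise its rank. In particular, $B_{T,\eta}$ is a Borel set.

**Lemma B.1.** *If the lasso with design $G(k)$ has two solutions for some response and some $\lambda>0$, then $k\in B_{T,\eta}$ for some $T$ and $\eta$.*

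*Proof.* Let $x\ne x'$ be solutions, and let $T$ be the union of their supports. By convexity, the segment between them consists of solutions. By strict convexity of $\|\cdot\|_2^2$, we have $Gx=Gx'$, so $\ker G_T\ne\{0\}$.

All but finitely many points of the segment have support exactly $T$. Pick such a point $y$ and let $\eta=\operatorname{sign}(y_T)$. Take any $h\in\ker G_T$, extended by zeros. For small $\delta$ of either sign, moving from $y$ to $y+\delta h$ changes the objective by exactly $\lambda\delta\langle\eta,h\rangle$. Since $y$ is a minimizer, $\langle\eta,h\rangle=0$. ∎

**Lemma B.2.** *Each set $B=B_{T,\eta}$ has Lebesgue measure zero.*

*Proof.* For $t>0$, rescale the kernel by $\Theta_t=\operatorname{diag}(t^{w_\ell})$. Identity (4) gives

$$G(\Theta_tk)=\operatorname{diag}(t^{-a_r})\;G(k)\;\operatorname{diag}(t^{b_j}).$$

Hence $h\mapsto(t^{-b_j}h_j)_{j\in T}$ maps $\ker G_T(k)$ bijectively onto $\ker G_T(\Theta_tk)$.

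Fix $k$. If $\ker G_T(k)=\{0\}$, then $\Theta_tk\notin B$ for all $t$. Otherwise, fix a nonzero $h\in\ker G_T(k)$. Then $\Theta_tk\in B$ implies

$$\sum_{j\in T}\eta_jh_j\,t^{-b_j}=0.$$

The $b_j$ are distinct, so the left side is a nonzero Laurent polynomial in $t$. In both cases, $\Theta_tk\in B$ for only finitely many $t$. By Tonelli's theorem and a linear change of variables,

$$0=\int_{\mathbb R^n}\int_1^2\mathbf 1_B(\Theta_tk)\,dt\,dk=\operatorname{vol}(B)\int_1^2\frac{dt}{\det\Theta_t}.$$

The last integral is positive, so $\operatorname{vol}(B)=0$. ∎

**Remark B.3.** Like the original proof, we read "continuous distribution" as having a density. Uniqueness also holds for independent weights that merely have no atoms. To see this, append the row $\eta^\top$ to $G_T(k)$, and let $P(k)$ be the product of all minors of this matrix that are not identically zero. The two ranks that define $B_{T,\eta}$ are constant on $\{P\ne0\}$, which has positive measure. Lemma B.2 therefore forces $B_{T,\eta}\subseteq\{P=0\}$. A nonzero polynomial in independent atomless variables is almost surely nonzero, by induction on the number of variables.
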